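\documentclass{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\let\epsilon\varepsilon
\def\x{{\boldsymbol x}}
\def\y{{\boldsymbol y}}
\def\z{{\boldsymbol z}}
\def\R{\mathbb R}
\def\N{\mathbb N}
\def\Z{\mathbb Z}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\I{\mathbb I}
\def\C{\mathcal C}
\def\M{\mathcal M}
\def\ii{\mathrm i}
\def\noise{\operatorname{noise}}
\def\sig{\operatorname{sig}}
\def\Ber{\operatorname{Ber}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}

\begin{document}
\title{Locating change points in highly dependent time series\\ when the distribution need not change}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sample is pieced together from segments generated by unknown stationary ergodic processes. Khaleghi and Ryabko showed that the junctions can be located consistently if their number is known and consecutive segments have different distributions. We determine how far the last assumption can be removed. Call a junction between two independent segments with the same distribution a splice. We characterise the classes of distributions whose splices can be located by an estimator that retains the original guarantee, and show that these classes are closed under countable unions. For an arbitrary stationary ergodic process there is a threshold, sharp to first order: the $r$ observations on each side of the splice must carry $\log r$ nats of information about it. An explicit algorithm locates all changes of distribution together with all splices in processes with infinitely many eigenvalues. No mixing assumptions or rates of convergence are used. The same method shows that retaining the original guarantee has a price, a factor $\sqrt{\log\log n}$ in the size of the smallest change between Bernoulli segments that can be located next to an arbitrary ergodic segment.
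\end{abstract}

\section{Introduction}
In change point estimation one observes a sequence
$$
\x=X_1,\dots,X_{\tau_1},\;X_{\tau_1+1},\dots,X_{\tau_2},\;\dots,\;X_{\tau_\kappa+1},\dots,X_n
$$
made of $\kappa+1$ segments, and has to recover the junctions $\tau_k=\lfloor n\theta_k\rfloor$. Khaleghi and Ryabko \cite{KR}, extending the case $\kappa=1$ of \cite{RR}, proved that very little is needed for this. It suffices that $\kappa$ is known, that each segment is stationary ergodic, and that consecutive segments have different process distributions. (On the role of $\kappa$, see \cite{Rdisc,Rbook}.) The last condition looks like the definition of a change point. It is also the starting point of the nonparametric work that obtains rates or confidence sets under stronger assumptions, such as \cite{BWZ,MP,HR}.

For independent observations the condition is indeed necessary, since two independent i.i.d.\ samples from one distribution, put end to end, form a single i.i.d.\ sample. For highly dependent observations it is not. Suppose that two independent recordings of the same source are joined. All limiting frequencies agree on the two sides of the junction, but the dependence between past and future has been cut. We call such a junction a {\em splice}. This paper asks which splices can be located when, as in \cite{KR}, the distributions are unknown and the other segments of the sample are arbitrary stationary ergodic.

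Our first result is a necessary and sufficient condition. The splices of a class $\C$ of distributions can be added to the guarantee of \cite{KR} if and only if, {\em within $\C$}, some statistic tends to zero on uncut samples and does not do so on spliced ones. Nothing is required of the statistic outside $\C$, and $\C$ need not be compact, parametric or testable. This is less obvious than it may look: an ergodic segment can imitate splices at infinitely many scales, and no rate of convergence tells us when to stop believing it. As a consequence, any countable collection of such classes can be served by a single estimator.

Our second result places the boundary for an individual process. Let $I_r$ be the log-likelihood ratio of ``cut'' against ``uncut'', computed from $r$ observations on each side of a true splice. If $I_r$ exceeds $\log r+2\log\log r$ with probability tending to one, splices can be located. If $I_r\le c\log r$ with non-vanishing probability for some $c<1$, they cannot, even when the distribution is known and $\kappa=1$. This holds for every stationary ergodic process, and both cases occur arbitrarily close to the threshold.

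Our third result is an explicit algorithm that uses no model. It has the guarantee of \cite{KR}, and in addition it locates the splices of every ergodic process with infinitely many eigenvalues. For these processes, which include the noisy rotations simulated in \cite{KR}, the assumption that the distributions differ can simply be deleted when the segments are independent.

Finally, it is asked in \cite{KR} whether consistency for all ergodic processes is compatible with optimality, up to constants, under stronger assumptions. We answer the version of this question in which the stronger assumptions concern only the two segments adjacent to a change point. For Bernoulli segments the answer is negative, and the loss is of exact order $\sqrt{\log\log n}$.

Splices have been studied in special models, for example as phase shifts of an oscillation \cite{MM} and as edits in audio recordings \cite{Cooper}. We know of no earlier treatment for general stationary processes. The mean of $I_r$ is the lautum information \cite{PV} between past and future; it is the reverse of the more familiar mutual information, or excess entropy \cite{CF}. A threshold phenomenon for a signal started at a random time in white noise was found by Davis and Monroe \cite{DM}. Our lower bound adapts the size-biasing arguments of branching processes and multiplicative chaos \cite{LPP,Ber}, with a selection of scales in the manner of Pliss \cite{Pliss} taking the place of independence between scales. From \cite{KR} we borrow the comparison of the two halves of a window and the weighting of scales by the score of the $\kappa$ best candidates.

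\medskip
\noindent{\bf Organisation.} Sections~\ref{sec:pre} and~\ref{sec:prob} fix the notation and the problem. Section~\ref{sec:main} states the main results and describes the algorithm. Section~\ref{sec:gen} treats changes that shrink with $n$, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:conc} lists what remains open. The theorems are proved in Section~\ref{sec:proofs}.

\section{Preliminaries}\label{sec:pre}
A process distribution, or {\em law}, is a probability measure on $\R^\Z$. The shift is denoted by $T$, and $X_{a..b}$ stands for $X_a,\dots,X_b$. Logarithms are natural unless a base is shown. Let $w_i:=2^{-i}$. Let $B_1,B_2,\dots$ list the half-open dyadic cubes of all dimensions, in such a way that $B_i$ has dimension at most $i$. For a sequence $\y$ of length $r$ we write $\y'$ and $\y''$ for its first and its last $\lfloor r/2\rfloor$ entries. Random variables $Z_r\ge0$ are {\em bounded away from zero in probability} if $\lim_{a\downarrow0}\liminf_r\P(Z_r>a)=1$.

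\begin{defn}[Twisted frequencies]
For $\y\in\R^r$, a cube $B\subset\R^m$ and $\omega\in\R$, let
$$
\nu_\omega(\y,B):=\frac1r\sum_{t=1}^{r-m+1}e^{-\ii\omega t}\,\I\{y_{t..t+m-1}\in B\}.
$$
\end{defn}
For $\omega=0$ these are the usual frequencies. A number $e^{\ii\omega}$ is an {\em eigenvalue} of a stationary ergodic law $\rho$ if $\chi\circ T=e^{\ii\omega}\chi$ for some non-zero $\chi\in L^2(\rho)$. We normalise eigenfunctions so that $|\chi|=1$. Eigenfunctions with different eigenvalues are orthogonal.

\begin{defn}[Information across a splice]
Let $X,X'$ be independent with stationary law $\rho$. The spliced law $\mu_\rho$ is the law of $(\dots,X_{-1},X_0,X'_1,X'_2,\dots)$. For a finite interval $J\subset\Z$, let $L_J\in[0,\infty]$ be the ratio of the densities of $\mu_\rho$ and $\rho$ on the coordinates in $J$, with respect to a common dominating measure. Put $L_r:=L_{(-r,r]}$, $L_0:=1$ and $I_r:=\log L_r$.
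\end{defn}
Under $\mu_\rho$ the variables $1/L_J$ form a non-negative supermartingale as $J$ increases. In particular, the value $L_J=\infty$ is absorbing. We shall use the inequalities
\begin{equation}\label{eq:lr}
\E_\rho L_J\le1,\qquad \mu_\rho(L_J>M L_{J'})\le 1/M\quad\text{for }J\subset J',\ M>0.
\end{equation}

Taking differences of partial sums in the ergodic theorem shows that, for stationary ergodic $\rho$ and integrable $f$,
\begin{equation}\label{eq:birk}
\max_{-n\le a<b\le n}\Big|\sum_{a<t\le b}f\circ T^t-(b-a)\,\E f\Big|=o(n)\quad\text{a.s.}
\end{equation}
We need three further classical facts.
\begin{prop}\label{prop:known}
In (i) and (ii), let $\rho$ be stationary ergodic.
\begin{enumerate}
\item[(i)] (Kingman \cite{Kingman}.) Let $\Psi$ be a measurable function of finite sequences with $0\le\Psi(\y)\le|\y|$ and $\Psi(\y\z)\ge\Psi(\y)+\Psi(\z)$. Then $\Psi(X_{1..n})/n$ converges a.s.\ and in mean to a constant.
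\item[(ii)] (Bourgain's uniform Wiener--Wintner theorem \cite{Bourgain,Assani}.) If $h\in L^2(\rho)$ is orthogonal to all eigenfunctions, then $\sup_\omega|\sum_{t=1}^ne^{-\ii\omega t}h\circ T^t|=o(n)$ a.s.
\item[(iii)] (Parthasarathy \cite{Par}.) The ergodic laws form a dense $G_\delta$ subset of the compact space of stationary laws on $\{0,1\}^\Z$ with the weak topology.
\end{enumerate}
\end{prop}

\section{Problem formulation}\label{sec:prob}
We use the model of \cite{KR}, without the requirement that consecutive laws differ. Fix $\kappa\ge1$ and $0=\theta_0<\theta_1<\dots<\theta_{\kappa+1}=1$. Put $\tau_k:=\lfloor n\theta_k\rfloor$ and $\lambda_{\min}:=\min_k(\theta_k-\theta_{k-1})$. There are $\kappa+1$ infinite random rows, and row $k$ has a stationary ergodic law $\rho_k$. The $k$th segment of $\x$ consists of the first $\tau_k-\tau_{k-1}$ entries of row $k$. The change point $\tau_k$ is called
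\begin{itemize}
\item a {\em change of law} if $\rho_k\ne\rho_{k+1}$;
\item a {\em splice of $\rho$} if $\rho_k=\rho_{k+1}=\rho$ and rows $k$ and $k+1$ are independent.
\end{itemize}
In all other respects the joint distribution of the rows is arbitrary. An estimator is a measurable function of $\x$ and $\kappa$ with values $\hat\theta_1,\dots,\hat\theta_\kappa$. It is not told the laws, $\lambda_{\min}$, or the type of any change point. It is consistent if $\max_k|\hat\theta_k-\theta_k|\to0$.

\begin{defn}[Locatable classes]
An estimator {\em handles} a class $\C$ of stationary ergodic laws if, for all $\kappa$ and $\theta_1,\dots,\theta_\kappa$,
\begin{enumerate}
\item[(A)] it is almost surely consistent whenever all change points are changes of law;
\item[(B)] it is consistent in probability whenever each change point is a change of law or a splice of a member of $\C$.
\end{enumerate}
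The class $\C$ is {\em locatable} if some estimator handles it.
\end{defn}
Property (A) is the guarantee of \cite{KR}, whose main theorem thus says that the empty class is locatable. In (B) we ask for convergence in probability because, as $n$ varies, the segment to the left of a splice ends at ever different places, and may now and then fit the next segment by chance.

\section{Main results}\label{sec:main}
\begin{defn}[Scores]
A {\em score} is a measurable function $s$ from finite sequences to $[0,1]$. Its {\em evidence} at position $t$ and scale $r$ is
$$
\bar s_r(t):=\frac1r\sum_{u=0}^{r-1}s(X_{t-u+1..t-u+r}),
$$
which depends only on the entries in $(t-r,t+r]$. The score {\em vanishes on} $\rho$ if $s(X_{1..r})\to0$ $\rho$-a.s. It {\em sees} $\rho$ if, under $\mu_\rho$, the evidence $\bar s_r(0)$ is bounded away from zero in probability.
\end{defn}

\begin{thm}[Characterisation]\label{thm:char}
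A class $\C$ of stationary ergodic laws is locatable if and only if there is a score that vanishes on and sees every $\rho\in\C$. In that case Algorithm~\ref{alg} handles $\C$ with a suitable score.

Countable unions of locatable classes are locatable. Moreover, given countably many estimators, the class of all $\rho$ such that one of them handles $\{\rho\}$ is locatable.
\end{thm}
Since there are only countably many programs, one estimator handles every law that any algorithm handles. We do not claim that this estimator is itself computable.

\begin{thm}[Threshold]\label{thm:thr}
Let $\rho$ be stationary ergodic.
\begin{enumerate}
\item[(i)] If $\mu_\rho(I_r\ge\log r+2\log\log r)\to1$, then $\{\rho\}$ is locatable.
\item[(ii)] If $\limsup_r\mu_\rho(I_r\le c\log r)>0$ for some $c<1$, then no estimator is consistent in probability for a single splice of $\rho$ for all $\theta_1\in(0,1)$. This holds even if the estimator is designed for $\rho$ and is not required to satisfy (A).
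\end{enumerate}
\end{thm}
By Theorem~\ref{thm:char}, one estimator serves any countable family of laws above the threshold. For such a family, ignorance of the law and the presence of arbitrary ergodic segments therefore cost nothing to first order.

The third result uses the {\em spectral score}
\begin{equation}\label{eq:sharp}
s^\sharp(\y):=\sum_{i\ge1}w_i\sup_\omega\Big|\,|\nu_\omega(\y',B_i)|-|\nu_\omega(\y'',B_i)|\,\Big|,
\end{equation}
with $s^\sharp(\y):=0$ if $|\y|<2$. Keeping only $\omega=0$ gives an empirical distributional distance between the two halves of $\y$, as in \cite{KR}.

\begin{thm}[An explicit estimator]\label{thm:eig}
Algorithm~\ref{alg} with the score $s^\sharp$ handles the class of all stationary ergodic laws with infinitely many eigenvalues.
\end{thm}
One eigenvalue that is not a root of unity is enough, since its powers are eigenvalues. No finite number of eigenvalues would do. Indeed, a periodic process of period $p$ has $p$ eigenvalues, and for large $r$ it has $\mu_\rho(L_r=p)=1/p$, so that Theorem~\ref{thm:thr}(ii) applies.

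\begin{algorithm}[t]
\caption{Change point estimation from a score}\label{alg}
\begin{algorithmic}[1]
\State \textbf{input:} $\x=X_{1..n}$, the number $\kappa$, a score $s$
\For{$j=1..\lfloor\log_2n\rfloor$}
\State $h_j\gets n2^{-j}$, \ $r_j\gets\lfloor h_j\rfloor$
\State $E_j(t)\gets\bar s_{r_j}(t)$ if $r_j\le t\le n-r_j$, and $E_j(t)\gets0$ for all other integers $t$
\State $\mathcal T_j\gets$ the integer tuples $0=t_0<t_1<\dots<t_{\kappa+1}=n$ with all gaps larger than $8h_j$
\State $\gamma_j\gets\max_{\mathcal T_j}\min_{k=1..\kappa}E_j(t_k)$, or $0$ if $\mathcal T_j$ is empty
\EndFor
\State $j^*\gets$ a maximiser of $2^{-j}\gamma_j$; \ $(t_k)\gets$ a tuple attaining $\gamma_{j^*}$
\For{$j=j^*+1..\lfloor\log_2n\rfloor$ and $k=1..\kappa$}
\State $t_k\gets$ a maximiser of $E_j(t)$ over $|t-t_k|\le h_{j-1}$
\EndFor
\State \textbf{return:} $\hat\theta_k=t_k/n$, $k=1..\kappa$
\end{algorithmic}
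\end{algorithm}

In Algorithm~\ref{alg}, ties are broken by a fixed rule, and the output is arbitrary if all $\gamma_j$ are zero. The algorithm first finds a scale at which $\kappa$ well separated positions all carry evidence. It then follows each position through finer and finer scales. With no rate of convergence available, it cannot know which scales are too fine to be trusted. This does no harm, because a mistake at scale $j$ moves an estimate by only $O(n2^{-j})$.

The algorithm needs a score that is small inside {\em every} ergodic segment, whereas the score in Theorem~\ref{thm:char} may behave arbitrarily outside $\C$. We bridge the gap by measuring how much of a sequence can be covered by disjoint blocks that look spliced. This quantity is superadditive, so it grows at a constant rate along any ergodic segment, however often the segment imitates a splice. The two halves of a window therefore agree on it. In a member of $\C$ the rate is small, and a true splice makes the halves disagree.

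\medskip
\noindent{\bf Computational complexity.} Algorithm~\ref{alg} evaluates the score $O(n\log n)$ times, and each $\gamma_j$ can be found by dynamic programming. Restricting \eqref{eq:sharp} to $i\le\log_2|\y|$ and to a frequency grid of mesh $|\y|^{-2}$ changes it by $O(1/|\y|)$, which does not affect the proofs. The estimator of Theorem~\ref{thm:eig} then runs in polynomial time.

\section{Generalisation: vanishing changes}\label{sec:gen}
Between a fixed change of law and a splice lies a change that shrinks with $n$. Let us also allow {\em coin segments}. Their entries are $\I\{U_t\le p_k(n)\}$, where the row $(U_t)$ is i.i.d.\ uniform on $[0,1]$ and $p_k(n)\to p_k$. The law $\rho_k$ of such a segment is taken to be the limiting i.i.d.\ law $\Ber_{p_k}$. A change point between two coin segments with $p_k=p_{k+1}$ is a {\em change of size} $\delta_n:=|p_k(n)-p_{k+1}(n)|$. Property (A) continues to refer to the model of Section~\ref{sec:prob}.

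If the sample consists of two coin segments, the classical cumulative sum estimator is consistent as soon as $n\delta_n^2\to\infty$. This rate cannot be kept.

\begin{thm}\label{thm:small}
\begin{enumerate}
\item[(i)] There is an estimator that satisfies (A) and is consistent in probability whenever each change point is a change of law or has a size $\delta_n$ with $n\delta_n^2/\log\log n\to\infty$.
\item[(ii)] Let $n\delta_n^2/\log\log n\to0$. No estimator that satisfies (A) is consistent in probability for all configurations consisting of a change of size $\delta_n$ followed by a change of law.
\end{enumerate}
\end{thm}

\section{Examples}\label{sec:ex}
\noindent{\bf Weak dependence.} Suppose that $\rho\ll\mu_\rho$. This holds when past and future have finite mutual information, as in finite-state hidden Markov models. Then $1/L_r\to d\rho/d\mu_\rho$ almost surely under $\mu_\rho$, and the limit is positive with positive probability. By Theorem~\ref{thm:thr}(ii), splices cannot be located.

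\medskip
\noindent{\bf Noisy rotations.} The real-valued processes simulated in \cite{KR} have the form
$$
X_t=\I\{(\phi+t\alpha)\bmod1>1/2\}+\xi_t,
$$
with $\alpha$ irrational, $\phi$ uniform and $(\xi_t)$ independent Gaussian noise. The averages of $e^{-2\pi\ii t\alpha}X_t$ converge to a non-zero multiple of $e^{2\pi\ii\phi}$, so $e^{2\pi\ii\alpha}$ is an eigenvalue. Theorem~\ref{thm:eig} therefore locates the change points between independent segments even if they all use the same unknown $\alpha$.

\medskip
\noindent{\bf Band-limited signals.} The next class contains mixing Gaussian processes, which have no eigenvalue other than $1$.

\begin{prop}
Consider the stationary ergodic laws with finite variance whose spectral measure vanishes on some open arc, and under which $X_{1..\infty}$ has no atoms. This class is locatable.
\end{prop}
\begin{proof}
By closure under countable unions we may fix the arc, and assume that it avoids frequency $0$. Let $(h_t)$ be the Fourier coefficients of a non-zero smooth function supported in the arc. They decay faster than any power, and $h*X\equiv0$ a.s. For $\y\in\R^r$ put
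$$
s(\y):=\min\Big\{1,\max_{r/4\le t\le3r/4}\Big|\sum_{v=1}^rh_{t-v}y_v\Big|\Big\}.
$$
Almost surely $|X_v|=O(1+|v|)$, so the error from truncating the convolution tends to zero uniformly. Hence $s$ vanishes on the class.

Let $Z$ be the splice of $X$ and $X'$. For the same reason, $\liminf_r\bar s_r(0)\ge\frac12\min\{1,|(h*Z)_t|\}$ for every $t$. It remains to exclude $h*Z\equiv0$. In that event $D:=Z-X$ is supported on $t\ge1$, and its Fourier series, as a distribution, vanishes on an arc. Convolving this distribution with a smooth function of small support gives a smooth function with one-sided spectrum that vanishes on an arc. Such a function is zero, by the uniqueness theorem of F.~and M.~Riesz. Hence $D=0$, that is, $X_{1..\infty}=X'_{1..\infty}$, which has probability zero. Theorem~\ref{thm:char} applies.
\end{proof}

\noindent{\bf A family that crosses the threshold.} Let $U_{t,h}$ be fair signs and $S_{t,h}$ signs with mean $\epsilon_h\in[0,1)$, for $t\in\Z$ and $h\in\N$, all independent. Put $V_{t,h}:=U_{t+h,h}S_{t,h}$, and let $X_t$ encode $(U_{t,h},V_{t,h})_{h\in\N}$ as a point of the Cantor set. This process is a stationary coding of an i.i.d.\ process, and so is mixing.

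\begin{prop}
If $h\epsilon_h\to a$, then $I_r/\log r\to a^2/2$ in $\mu_\rho$-probability. If $a<\sqrt2$, a splice cannot be located even when the law is known. The class of all these laws with $\liminf_hh\epsilon_h>\sqrt2$ is locatable.
\end{prop}
\begin{proof}
We have $L_r=\prod(1+\epsilon_hV_{t,h}U_{t+h,h})^{-1}$, where the product is over the pairs with $-r<t\le0<t+h\le r$. For each $h<2r$ there are $\min\{h,2r-h\}$ such pairs. Under $\mu_\rho$ the products $V_{t,h}U_{t+h,h}$ in this formula are independent fair signs. Each contributes mean $-\frac12\log(1-\epsilon_h^2)$ and variance $\operatorname{artanh}^2\epsilon_h$ to $I_r$. So $I_r$ has mean $(a^2/2+o(1))\log r$ and variance $O(\log r)$. This proves the first claim, and Theorem~\ref{thm:thr}(ii) gives the second.

For the third, it suffices to treat the laws with $\epsilon_h\ge\epsilon'_h:=(a/h)\I\{h\ge h_0\}$ for all $h$, for a fixed rational $a>\sqrt2$ and integer $h_0>a$. Compute the product above with $\epsilon'_h$ in place of $\epsilon_h$. Under any of these laws its factors are independent, with means $(1-\epsilon_h\epsilon_h')/(1-\epsilon_h'^2)\le1$. Under the spliced law it exceeds $r\log^2r$ with probability tending to one. These are the only properties of $L_r$ used in the proof of Theorem~\ref{thm:thr}(i), which thus provides one score for all these laws.
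\end{proof}

\noindent{\bf There is no largest locatable class.} The word ``countable'' cannot be removed from Theorem~\ref{thm:char}.

\begin{prop}
There is a class of $1$-dependent laws that is not locatable, although each member satisfies $\mu_\rho(I_1=\infty)=1$.
\end{prop}
\begin{proof}
Partition $\N$ into sets $J_k$ of size $2^{4^k}$, and choose $j_k\in J_k$. Let $U_{t,l}$ be fair signs and $S_{t,k}$ signs with mean $1/2$, all independent. Put $V_{t,k}:=U_{t+1,j_k}S_{t,k}$, and let $X_t$ encode all the $U_{t,l}$ and $V_{t,k}$. The averages over $k$ of $V_{0,k}U_{1,j_k}$ tend to $1/2$ under $\rho$ and to $0$ under $\mu_\rho$. Hence $I_1=\infty$ almost surely under $\mu_\rho$.

Now draw the $j_k$ independently and uniformly. Consider a sample of length $r=4^{K+1}$ with a splice after $u$ entries, where $u=0$ means no splice. The groups $(V_{\cdot,k},(U_{\cdot,l})_{l\in J_k})$ are independent. With respect to fair signs, group $k$ has density
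$$
\frac1{|J_k|}\sum_{l\in J_k}\ \prod_{1\le t<r,\ t\ne u}\big(1+\tfrac12V_{t,k}U_{t+1,l}\big).
$$
Under fair signs and given $V$, the summands are independent with mean $1$ and second moment at most $(5/4)^r$. Replacing all groups $k>K$ by fair signs thus changes the distribution by at most $\sum_{k>K}(5/8)^{4^k/2}=o(1)$ in total variation, uniformly in $u$.

After this replacement, and given $j_1,\dots,j_K$, the likelihood ratio of a splice at $u\ge1$ to no splice is $\prod_{k\le K}(1+\frac12V_{u,k}U_{u+1,j_k})^{-1}\le2^K$. In the absence of a splice these ratios are independent with mean $1$. Their average over $u$ has variance at most $2^K/r\to0$. So a uniformly placed splice changes the distribution of the sample by $o(1)$ in total variation.

Suppose that $s$ vanishes on the whole class. Averaged over $(j_k)$, the mean of $s(X_{1..r})$ tends to zero, and hence so does $\E_{\mu_\rho}\bar s_r(0)$ along $r=4^{K+1}$. By Fatou's lemma, $s$ fails to see almost every member of the class. Theorem~\ref{thm:char} completes the proof.
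\end{proof}

\section{Concluding remarks}\label{sec:conc}
Dependence, usually an obstacle to change point estimation, can reveal a change point on its own. We have described the classes of ergodic laws for which an estimator can use this while remaining consistent for every change of law.

Some questions remain. Theorem~\ref{thm:thr} does not decide all cases with $I_r=(1+o(1))\log r$; there we have only the criterion of Theorem~\ref{thm:char}. The hypothesis of Theorem~\ref{thm:eig} is invariant under isomorphism, and we have not determined which other isomorphism classes are locatable. Theorem~\ref{thm:small} gives the order of the smallest locatable change, but not a constant.

\section{Proofs}\label{sec:proofs}
\begin{proof}[Proof sketch]
Call a score {\em safe} if, for every stationary ergodic law and every $\alpha\in(0,1)$,
$$
\max\{s(X_{a+1..b}):0\le a<b\le n,\ b-a\ge\alpha n\}\to0\quad\text{a.s.}
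$$
Countable convex combinations of safe scores are safe, and they see every law seen by one of their terms. Lemmas~\ref{lem:alg}--\ref{lem:handle} show that Algorithm~\ref{alg} works with safe scores, and that $s^\sharp$ is safe. Lemmas~\ref{lem:king} and~\ref{lem:safe} turn an arbitrary score into a safe one. In the other direction, Lemma~\ref{lem:baire} extracts a score from an estimator: we append a simulated change of law to the data and record whether the estimator ignores it. Lemma~\ref{lem:lower} is the lower bound.
\end{proof}

In the notation of Algorithm~\ref{alg}, put
$$
\sig_j:=\min_{k=1..\kappa}E_j(\tau_k),\qquad
\noise_j:=\max\{E_j(t):|t-\tau_k|\ge h_j\text{ for all }k=1..\kappa\}.
$$
Let $j_0$ be the least $j$ with $2^{-j}\le\lambda_{\min}/2$. For fixed $j\ge j_0$ and large $n$, the value $E_j(\tau_k)$ involves only the two segments adjacent to $\tau_k$.

\begin{lem}\label{lem:alg}
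Suppose that almost surely $\noise_j\to0$ for all $j$ and $\liminf_n\sig_j>0$ for all $j\ge j_0$. Then Algorithm~\ref{alg} is almost surely consistent. If instead each $\noise_j\to0$ in probability and each $\sig_j$, $j\ge j_0$, is bounded away from zero in probability, then it is consistent in probability.
\end{lem}
\begin{proof}
Let $j_1:=j_0+3$. For large $n$ the true change points form a tuple of $\mathcal T_{j_1}$, so $\gamma_{j_1}\ge\sig_{j_1}$. Fix $K>j_1$. We show that, for large $n$, the inequalities
\begin{equation}\label{eq:good}
2^{-K}<2^{-j_1}\sig_{j_1},\qquad \max_{j\le K}\noise_j<2^{-j_1}\min_{j_0\le j\le K}\sig_j
\end{equation}
imply that every final $t_k$ is within $3h_K$ of $\tau_k$.

Since $2^{-j^*}\gamma_{j^*}\ge2^{-j_1}\sig_{j_1}$ and $\gamma_{j^*}\le1$, we have $j^*<K$ and $\gamma_{j^*}>\noise_{j^*}$. So each initial $t_k$ is at distance less than $h_{j^*}$ from a change point. The gaps exceed $8h_{j^*}$, so these change points are distinct and appear in increasing order. There are $\kappa$ of them, whence $|t_k-\tau_k|<h_{j^*}$. It follows that $\tau_{k+1}-\tau_k>6h_{j^*}$ for $k=0..\kappa$, and in particular $j^*\ge j_0$.

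Suppose that $|t_k-\tau_k|<h_{j-1}$ before step $j$, where $j^*<j\le K$. Then $\tau_k$ is a candidate, so the new $t_k$ satisfies $E_j(t_k)\ge\sig_j>\noise_j$. Thus $|t_k-\tau_l|<h_j$ for some $l$. As $|\tau_l-\tau_k|<h_j+2h_{j-1}<6h_{j^*}$, we have $l=k$. By induction $|t_k-\tau_k|<h_K$ after step $K$. The remaining steps move $t_k$ by at most $\sum_{j>K}h_{j-1}=2h_K$.

In the almost sure case, \eqref{eq:good} holds eventually for every sufficiently large $K$. In the other case, the first inequality has probability arbitrarily close to one for large $K$ and $n$, and for fixed $K$ the probability of the second tends to one.
\end{proof}

\begin{lem}\label{lem:spec}
\begin{enumerate}
\item[(i)] The score $s^\sharp$ is safe.
\item[(ii)] If $\tau_k$ is a change of law and $j\ge j_0$, then $\liminf_n\bar s^\sharp_{r_j}(\tau_k)>0$ a.s.
\item[(iii)] The score $s^\sharp$ sees every stationary ergodic law with infinitely many eigenvalues.
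\end{enumerate}
\end{lem}
\begin{proof}
Write $f_i:=\I\{X_{0..m-1}\in B_i\}$, where $m$ is the dimension of $B_i$.

(i) It suffices to treat one term of \eqref{eq:sharp}. Given $\epsilon>0$, write $f_i=\sum_la_l\chi_l+g+h$. Here the sum is finite, the $\chi_l$ are eigenfunctions with distinct eigenvalues $e^{\ii\omega_l}$, $\|g\|_2\le\epsilon$, and $h$ is orthogonal to all eigenfunctions. Consider the twisted average of $f_i$ over a block $(v,v+q]\subset(0,n]$ with $q\ge\alpha n/3$. Uniformly in $v$, $q$ and $\omega$, the contribution of $h$ is $o(1)$, by Proposition~\ref{prop:known}(ii) applied to two partial sums. The contribution of $g$ has modulus at most $\epsilon+o(1)$, by \eqref{eq:birk} applied to $|g|$. The contribution of the finite sum has modulus
$$
\Big|\sum_la_l\,\chi_l(T^vX)\,D_q(\omega_l-\omega)\Big|,\qquad D_q(\xi):=\frac1q\sum_{t=1}^qe^{\ii\xi t}.
$$
All terms except one with $e^{\ii\omega_l}$ nearest to $e^{\ii\omega}$ are $O(1/q)$, uniformly in $\omega$. The modulus of the remaining term does not depend on $v$. Hence the moduli for the two halves of any window differ by at most $2\epsilon+o(1)$, uniformly in the window and in $\omega$.

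(ii) and (iii). Put the junction at the origin. Suppose that, for some $i$, $\omega$ and some $c,c'$ of modulus at most one, the following holds uniformly over intervals $J\subset(-r,r]$: the sum over $t\in J$ of $e^{-\ii\omega t}f_i\circ T^t$ equals $c|J|+o(r)$ if $J$ lies to the left of the junction, and $c'|J|+o(r)$ if it lies to the right. Consider a window with $u\ge r/2$ entries on the left. Its first half lies on the left, and so does a fraction $p=2u/r-1+o(1)$ of its second half. Therefore
\begin{equation}\label{eq:ev}
\liminf_r\bar s^\sharp_r(0)\ge\frac{w_i}2\int_0^1\big|\,|c|-|pc+(1-p)c'|\,\big|\,dp\ge\frac{w_i}{64}|c-c'|^2.
\end{equation}
For the last step, the integrand is at least half of $\big||pc+(1-p)c'|^2-|c|^2\big|$. The expression inside is a quadratic in $p$ with leading coefficient $|c-c'|^2$, and every monic quadratic has norm at least $1/16$ in $L^1[0,1]$.

At a change of law take $\omega=0$ and a cube $B_i$ to which the two laws give different probabilities $c$ and $c'$. The hypothesis of \eqref{eq:ev} holds a.s.\ with $r=r_j$, by \eqref{eq:birk} applied to each of the two rows. This proves (ii).

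For (iii), consider the splice of independent $X$ and $X'$, and let $\chi$ be an eigenfunction with eigenvalue $e^{\ii\omega}$. There is an $i$ with $a:=\E f_i\bar\chi\ne0$, since otherwise $\chi$ would be orthogonal to all shifts of all $f_i$, which span a dense subspace. We have $e^{-\ii\omega t}f_i\circ T^t=\chi\cdot(f_i\bar\chi)\circ T^t$. By \eqref{eq:birk}, the hypothesis of \eqref{eq:ev} therefore holds a.s.\ with $c=a\chi(X)$ and $c'=a\chi(X')$.

It remains to show that almost surely $\chi_l(X)\ne\chi_l(X')$ for some member of an infinite orthonormal sequence $(\chi_l)$ of eigenfunctions. The variable $M^{-1}\sum_{l\le M}\chi_l(X)\bar\chi_l(X')$ has mean square $1/M$, and it equals $1$ if all these values agree. So they all agree with probability at most $1/M$, for every $M$. Thus $\liminf_r\bar s^\sharp_r(0)>0$ a.s., which implies (iii).
\end{proof}

\begin{lem}\label{lem:handle}
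If $s$ is safe and $s\ge s^\sharp/2$, then Algorithm~\ref{alg} handles the class of all stationary ergodic laws that $s$ sees.
\end{lem}
\begin{proof}
Every window that enters $\noise_j$ has length $r_j$ and lies among the first $n$ entries of one row. So $\noise_j\to0$ a.s. Let $j\ge j_0$. At a change of law, $\liminf_nE_j(\tau_k)>0$ a.s.\ by Lemma~\ref{lem:spec}(ii). At a splice of $\rho$, for large $n$ the variable $E_j(\tau_k)$ has the distribution of $\bar s_{r_j}(0)$ under $\mu_\rho$. Lemma~\ref{lem:alg} now gives (A) and (B).
\end{proof}

\begin{lem}\label{lem:king}
Let $\rho$ and $\Psi$ be as in Proposition~\ref{prop:known}(i), and let $\psi$ be the limit there. Then
$$
\max_{0\le a<b\le n}|\Psi(X_{a+1..b})-\psi\cdot(b-a)|=o(n)\quad\text{a.s.}
$$
Consequently the score $|\Psi(\y')-\Psi(\y'')|/|\y|$ is safe.
\end{lem}
\begin{proof}
For the upper bound, $\Psi(X_{a+1..b})\le\Psi(X_{1..b})-\Psi(X_{1..a})=\psi\cdot(b-a)+o(n)$ uniformly. For the lower bound, fix $M$. The blocks of length $M$ in $(a,b]$ that start in a given residue class modulo $M$ are disjoint. Averaging over the classes and using \eqref{eq:birk}, we get, uniformly in $a$ and $b$,
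$$
\Psi(X_{a+1..b})\ge\frac1M\sum_{t=a}^{b-M}\Psi(X_{t+1..t+M})=(b-a)\frac{\E\Psi(X_{1..M})}M+o(n).
$$
Now let $M\to\infty$.
\end{proof}

\begin{lem}\label{lem:safe}
For every score $s$ there is a safe score $\tilde s$ with the following property. If $s$ vanishes on and sees a stationary ergodic law $\rho$, then $\tilde s$ sees $\rho$.
\end{lem}
\begin{proof}
Fix $q,N\in\N$. Call a block $(t-r,t+r]$ {\em marked} if $r\ge N$ and $\bar s_r(t)>2/q$. This depends only on the contents of the block. Let $\Psi_{q,N}(\y)$ be the largest total length of a family of disjoint marked blocks in $\y$. This function is superadditive and lies between $0$ and $|\y|$. By Lemma~\ref{lem:king}, the score
$$
\tilde s(\y):=\sum_{q,N\ge1}w_qw_N\,\frac{|\Psi_{q,N}(\y')-\Psi_{q,N}(\y'')|}{|\y|}
$$
is safe.

Let $s$ vanish on and see $\rho$. Call a position $v$ {\em bad} if $s(X_{v+1..v+r})>1/q$ for some $r\ge N$. Under $\rho$ this has a probability $\beta_{q,N}$ that does not depend on $v$ and tends to zero as $N\to\infty$. Since $s\le1$,
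\begin{equation}\label{eq:bad}
\text{if $(t-r,t+r]$ is marked, then $(t-r,t]$ contains more than $r/q$ bad positions.}
\end{equation}
By the ergodic theorem, $\lim_n\Psi_{q,N}(X_{1..n})/n\le2q\beta_{q,N}$. Choose $N=N(q)$ so that this is at most $1/8$.

Now work under $\mu_\rho$. Let $r$ be large, put $r':=\lfloor r/8\rfloor$, and suppose that $\bar s_{r'}(0)>2/q$. Consider a window $\y=X_{-u+1..-u+r}$ with $5r/8+1\le u\le7r/8$. Its second half contains the marked block $(-r',r']$, so $\Psi_{q,N}(\y'')\ge r/4-2$. Its first half lies in $(-r,0]$, so
$$
\Psi_{q,N}(\y')\le\Psi_{q,N}(X_{-r+1..0})\le r/8+o_\P(r).
$$
There are $r/4-O(1)$ such windows. The evidence of $\tilde s$ at position $0$ and scale $r$ is thus at least $w_qw_N(1/32-o_\P(1))$ on the event $\{\bar s_{r'}(0)>2/q\}$. Since $s$ sees $\rho$, the lower limit of the probability of this event tends to one as $q\to\infty$.
\end{proof}

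Let $\M$ be the set of stationary binary Markov laws of finite order with positive rational transition probabilities, other than $\Ber_{1/2}$. These laws are ergodic, and they form a countable dense subset of the stationary binary laws.

\begin{lem}\label{lem:baire}
For every estimator that satisfies (A) there is a score $s$ with the following properties.
\begin{enumerate}
\item[(i)] It vanishes on every stationary ergodic law outside $\M$.
\item[(ii)] For each $r$ let $Z^{(r)}$ be a random two-sided sequence, and let $W_r:=Z^{(r)}_{-u+1..-u+r}$, where $u$ is independent and uniform on $0..r-1$. For a stationary binary law $\sigma$, let $F_r(\sigma)$ be the probability that $\hat\theta_2>0.6$ when the estimator is run with $\kappa=2$ on $W_r$ followed by an independent sample of length $r$ from $\sigma$. Suppose that $F_r(\sigma)\to0$ for every ergodic $\sigma\ne\Ber_{1/2}$. Then $\bar s_r(0)$, computed on $Z^{(r)}$, is bounded away from zero in probability.
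\end{enumerate}
\end{lem}
\begin{proof}
List the ordered pairs of distinct members of $\M$ as $(\sigma_l,\sigma'_l)$, $l\in\N$. Let $Y$ and $Y'$ have laws $\sigma_l$ and $\sigma_l'$, let $\theta$ be uniform on $(3/4,1)$, and let the three be independent. For $\y\in\R^r$ put $v:=\lfloor2r\theta\rfloor-r$, and define
$$
s_l(\y):=\P\big(\hat\theta_2\le0.6\text{ on the input }\y\,Y_{1..v}\,Y'_{1..r-v}\text{ with }\kappa=2\big),\qquad s:=\sum_lw_ls_l.
$$

(i) Let $\y=X_{1..r}$, where $X$ has a stationary ergodic law outside $\M$. The input is then a sample of size $2r$ with two changes of law, with parameters $1/2$ and $\theta$. By (A), $\hat\theta_2\to\theta$ a.s.\ for each $\theta$. Fubini's theorem and dominated convergence give $s_l(X_{1..r})\to0$ a.s.

(ii) Suppose that the conclusion fails. Then there are $\eta>0$ and $r_i\to\infty$ with $\P(\bar s_{r_i}(0)\le1/i)\ge\eta$. Since $s_l\le s/w_l$, it follows that for every $l$
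\begin{equation}\label{eq:ignored}
\liminf_i\E[1-s_l(W_{r_i})]\ge\eta.
\end{equation}
Each $F_r$ is a continuous function of $\sigma$, so the sets $O_N:=\{\sigma:F_r(\sigma)>\eta/5\text{ for some }r\ge N\}$ are open. We show that they are dense.

Any non-empty open set contains $(\sigma_l+\sigma'_l)/2$ for some $l$. Concatenate independent blocks of length $r$ drawn alternately from $\sigma_l$ and $\sigma_l'$, and shift the result uniformly modulo $2r$. This gives a stationary law $\sigma^{(r)}$, which tends weakly to $(\sigma_l+\sigma_l')/2$. For each $v\in1..r$, with probability $1/(2r)$ the shift is such that the first $r$ entries have the distribution of $Y_{1..v}Y'_{1..r-v}$. In the definition of $s_l$, each value of $v$ has probability at most $2/r$. Hence
$$
F_r(\sigma^{(r)})\ge\tfrac14\,\E[1-s_l(W_r)].
$$
By \eqref{eq:ignored}, $\sigma^{(r_i)}\in O_N$ for large $i$, so $O_N$ is dense.

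By Baire's theorem and Proposition~\ref{prop:known}(iii), $\bigcap_NO_N$ contains an ergodic law other than $\Ber_{1/2}$. This contradicts the hypothesis.
\end{proof}

\begin{lem}\label{lem:lower}
Under the hypothesis of Theorem~\ref{thm:thr}(ii) there are $\delta,q>0$ and infinitely many $n$ with the following property. Let $X_{1..n}$ have one splice of $\rho$, at a position $\tau$ uniform on the integers in $[n/4,3n/4]$. Then every estimator $\hat\tau$ satisfies $\P(|\hat\tau-\tau|>\delta n)\ge q/4$.
\end{lem}
\begin{proof}
We may assume that $c>0$. Fix $b\in(c,1)$, write $\mu=\mu_\rho$, and put $\ell_j:=\log_2L_{2^j-1}$, so that $\ell_0=0$.

\smallskip
\noindent{\bf Step 1: choice of scales.} Call $j\ge1$ a {\em record} if $\ell_j-bj\le\ell_i-bi$ for all $0\le i\le j$. If $j$ is a record, then $\ell_j\le bj$, and almost surely $\ell_0,\dots,\ell_j$ are all finite. We claim that, for some $q>0$,
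\begin{equation}\label{eq:rec}
\mu(j\text{ is a record})\ge q\quad\text{for infinitely many }j.
\end{equation}
By the hypothesis and \eqref{eq:lr}, there are $p>0$ and $C$ such that $\mu(\ell_K\le cK+C)\ge p$ for infinitely many $K$. Let $D_j:=(\ell_{j-1}-\ell_j)^+$, with $D_j:=0$ if $\ell_j=\infty$. By \eqref{eq:lr}, $\mu(D_j>y)\le2^{-y}$ for $y\ge0$. The running minimum of $\ell_j-bj$ decreases only at records, and then by at most $b+D_j$. So on the event $\{\ell_K\le cK+C\}$ we have, for any $M>0$,
$$
(b-c)K-C\le(b+M)\,\#\{\text{records }j\le K\}+\sum_{j\le K}(D_j-M)^+.
$$
Taking expectations,
$$
p\big((b-c)K-C\big)\le(b+M)\sum_{j\le K}\mu(j\text{ is a record})+2^{1-M}K
$$
for infinitely many $K$. Choosing $M$ with $2^{1-M}<p(b-c)/2$ proves \eqref{eq:rec}.

\smallskip
\noindent{\bf Step 2: the likelihood near the splice is small.} Take a large $j$ as in \eqref{eq:rec}, and let $n:=2^j-1$. With respect to a common dominating measure, let $p_t$ be the density of $X_{1..n}$ with a splice at $t$, and $p_0$ its density with no splice. Condition on $\tau$. Extend the sample to a two-sided sequence spliced at $\tau$, and compute $L_r$ and $\ell_i$ around $\tau$. Since $(0,n]\subset(\tau-n,\tau+n]$, inequality \eqref{eq:lr} shows that the event
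$$
G:=\{j\text{ is a record},\ p_\tau/p_0\le(2/q)L_n\}
$$
has probability at least $q/2$.

Let $\delta<1/8$. Consider $t$ with $|t-\tau|\le2\delta n$, and define $i$ by $2^i-1\le|t-\tau|<2^{i+1}-1$. The window of radius $2^i-1$ around $\tau$ lies in $(0,n]$. Under $p_t$ it lies within one segment, and so has the distribution given by $\rho$. By a change of measure and \eqref{eq:lr}, the variable $R_t:=(p_t/p_\tau)L_{2^i-1}$ thus satisfies $\E[R_t;G]\le1$. On $G$,
$$
\frac{p_t}{p_0}=\frac{p_\tau}{p_0}\,\frac{R_t}{L_{2^i-1}}\le\frac2q\,2^{\ell_j-\ell_i}R_t\le\frac2q\,2^{b(j-i)}R_t.
$$
Each $i$ corresponds to at most $2^{i+1}$ values of $t$. Put $Z:=\sum_{|t-\tau|\le2\delta n}p_t/p_0$. For $\delta n\ge1$ we obtain
$$
\E[Z;G]\le\frac4q\,2^{bj}\sum_{i\ge0:\,2^i\le3\delta n}2^{(1-b)i}\le C'\delta^{1-b}n,
$$
where $C'$ depends only on $b$ and $q$. By Markov's inequality, for every $\epsilon>0$,
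\begin{equation}\label{eq:Z}
\P(Z\le\epsilon n)\ge q/2-C'\delta^{1-b}/\epsilon.
\end{equation}

\noindent{\bf Step 3: success is unlikely when the likelihood is small.} For a sample $\x$, let $H(\x)$ be the set of integers $v\in[n/4,3n/4]$ such that
$$
|\hat\tau(\x)-v|\le\delta n\quad\text{and}\quad\sum_{|t-v|\le2\delta n}p_t(\x)\le\epsilon n\,p_0(\x).
$$
Any two elements of $H(\x)$ are within $2\delta n$ of each other, so $\sum_{v\in H(\x)}p_v(\x)\le\epsilon n\,p_0(\x)$. Since $\tau$ is uniform on at least $n/3$ points,
$$
\P(|\hat\tau-\tau|\le\delta n,\ Z\le\epsilon n)\le\frac3n\int\sum_{v\in H(\x)}p_v(\x)\le3\epsilon.
$$
Take $\epsilon=q/24$, and then $\delta$ so small that $C'\delta^{1-b}/\epsilon\le q/8$. Together with \eqref{eq:Z}, this gives $\P(|\hat\tau-\tau|>\delta n)\ge q/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:thr}]
(i) Let $s(\y):=0$ if $|\y|<8$. For $2^j\le|\y|<2^{j+1}$ with $j\ge3$, put $m:=2^{j-2}$. Let $s(\y):=1$ if $\y$ contains a block of length $2m$ on which $L_m\ge m\log^2m$, and $s(\y):=0$ otherwise. By \eqref{eq:lr} and a union bound over at most $8m$ blocks,
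$$
\rho\big(s(X_{1..r})=1\text{ for some }r\in[2^j,2^{j+1})\big)\le8/\log^2m.
$$
This is summable in $j$, so $s$ vanishes on $\rho$. Under $\mu_\rho$, at least half of the windows in $\bar s_r(0)$ contain $(-m,m]$. Hence $\bar s_r(0)\ge1/2$ with probability tending to one, and $s$ sees $\rho$. By Lemmas~\ref{lem:safe}, \ref{lem:spec}(i) and~\ref{lem:handle}, Algorithm~\ref{alg} with the score $(s^\sharp+\tilde s)/2$ handles $\{\rho\}$.

(ii) Suppose that an estimator is consistent for every $\theta_1$, and put $\hat\tau:=n\hat\theta_1$. If $\theta_1$ is uniform on $(0,1)$, dominated convergence gives $\P(|\hat\tau-\tau_1|>\delta n)\to0$ for every $\delta>0$. Here $\tau_1$ is uniform on $0..n-1$. Conditioning on $\tau_1\in[n/4,3n/4]$ contradicts Lemma~\ref{lem:lower}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
Suppose that, for each $l\in\N$, a score $s_l$ vanishes on and sees every member of a class $\C_l$. Let $\tilde s_l$ be given by Lemma~\ref{lem:safe}. The score $\frac12s^\sharp+\frac12\sum_lw_l\tilde s_l$ is safe and sees every member of $\bigcup_l\C_l$. By Lemma~\ref{lem:handle}, Algorithm~\ref{alg} with this score handles the union. In particular, the condition of the theorem is sufficient.

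Conversely, take an estimator that satisfies (A), and let $s$ be the score from Lemma~\ref{lem:baire}. Let $\rho$ be any law such that the estimator handles $\{\rho\}$. For members of $\M$ the ratios $L_r$ are uniformly bounded, so $\rho\notin\M$ by Theorem~\ref{thm:thr}(ii). Hence $s$ vanishes on $\rho$.

Now let each $Z^{(r)}$ have law $\mu_\rho$, and let $\sigma$ be an ergodic binary law. The input that defines $F_r(\sigma)$ is a sample of size $2r$ from independent rows with laws $\rho,\rho,\sigma$, where $\theta_1$ is uniform on $(0,1/2)$ and $\theta_2=1/2$. Each of its change points is a change of law or a splice of $\rho$. By (B) and dominated convergence, $F_r(\sigma)\to0$. Lemma~\ref{lem:baire}(ii) shows that $s$ sees $\rho$.

The score $s$ depends only on the estimator, so the condition is necessary. Applying the first paragraph to the scores obtained from countably many estimators proves the remaining two assertions.
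\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eig}]
Combine Lemmas~\ref{lem:spec} and~\ref{lem:handle}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
(i) Write $\Sigma(\y)$ for the sum of the entries of $\y$. For $r=|\y|\ge16$, let $s^\flat(\y):=1$ if
\begin{equation}\label{eq:flat}
\min_{p\in[0,1]}\sum_iw_i|\nu_0(\y',B_i)-\Ber_p(B_i)|\le r^{-1/4}
\quad\text{and}\quad
|\Sigma(\y')-\Sigma(\y'')|>8\sqrt{r\log\log r}.
\end{equation}
In all other cases let $s^\flat(\y):=0$. We run Algorithm~\ref{alg} with $(s^\sharp+s^\flat)/2$.

We first show that $s^\flat$ is safe. If a stationary ergodic $\rho$ is not of the form $\Ber_p$, then $\min_p\sum_iw_i|\rho(B_i)-\Ber_p(B_i)|>0$ by compactness. By \eqref{eq:birk}, the first condition in \eqref{eq:flat} eventually fails for all windows of length at least $\alpha n$.

Under $\Ber_p$, consider the windows with length in $[2^m,2^{m+1})$ that start in a given interval of $2^m$ positions. They all lie in one interval of length $2^{m+2}$. The difference $\Sigma(\y')-\Sigma(\y'')$ is a signed sum of four centred partial sums over that interval. If the second condition holds, one of these exceeds $2\sqrt{2^m\log\log2^m}$ in modulus. By the maximal form of Hoeffding's inequality \cite{Hoeffding}, this has probability at most $2(m\log2)^{-2}$. Consequently, uniformly in $p$,
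\begin{equation}\label{eq:lil}
\Ber_p\big(s^\flat=1\text{ on some window of }X_{1..2^{l+1}}\text{ of length at least }\alpha2^l\big)=O_\alpha(l^{-2}).
\end{equation}
By the Borel--Cantelli lemma $s^\flat$ is safe, and (A) follows from Lemma~\ref{lem:handle}.

Now allow coin segments. Replacing $p_k(n)$ by $p_k$ alters $o(n)$ entries a.s., and so alters $s^\sharp$ by $o(1)$, uniformly over windows of length $r_j$. Thus parts (i) and (ii) of Lemma~\ref{lem:spec} remain in force. Together with the uniformity in \eqref{eq:lil}, this gives $\noise_j\to0$ in probability, and it takes care of the changes of law.

At a change of size $\delta_n$, let $r=r_j$ with $j\ge j_0$, and consider a window with $u\in[r/2,3r/4]$ entries on the left. Then $\y'$ is i.i.d.\ Bernoulli. Since $B_i$ has dimension at most $i$, the minimum in \eqref{eq:flat} has mean $O(r^{-1/2})$. Moreover, $|\Sigma(\y')-\Sigma(\y'')|\ge\delta_nr/4-O_\P(\sqrt r)$. So both conditions hold with probability tending to one, uniformly in $u$, and the evidence of $s^\flat$ is at least $1/4-o_\P(1)$. Lemma~\ref{lem:alg} completes the proof of (i).

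(ii) Suppose that such an estimator exists, and let $s$ be its score from Lemma~\ref{lem:baire}. This score vanishes on $\Ber_{1/2}$. For large $r$, let $Z^{(r)}$ have independent Bernoulli entries, with parameter $1/2$ up to time $0$ and $1/2+\delta_{2r}$ afterwards. As in the proof of Theorem~\ref{thm:char}, $F_r(\sigma)\to0$ for every ergodic $\sigma\ne\Ber_{1/2}$. So there is $q\in\N$ such that, under $Z^{(r)}$, the event $\{\bar s_r(0)>2/q\}$ has probability at least $1/2$ for all large $r$.

Let $\pi_r$ be the probability of this event under $\Ber_{1/2}$. On $(-r,r]$, the Kullback--Leibler divergence of the law of $Z^{(r)}$ from $\Ber_{1/2}$ is at most $4r\delta_{2r}^2=o(\log\log r)$. By the data processing inequality, it is at least $\frac12\log(1/\pi_r)-\log2$. Hence $\pi_r\ge(\log r)^{-1/2}$ for large $r$.

The blocks $(r,3r]$ with $r=4^m$ are disjoint, and $\sum_m\pi_{4^m}=\infty$. By the second Borel--Cantelli lemma, under $\Ber_{1/2}$ we almost surely have $\bar s_r(2r)>2/q$ for infinitely many $r$. By \eqref{eq:bad}, for every $N$ the bad positions then have upper density at least $1/(2q)$. But their density is $\beta_{q,N}$, which tends to zero as $N\to\infty$ because $s$ vanishes on $\Ber_{1/2}$. This is a contradiction.
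\end{proof}

\end{document}
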